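# Decomposing a Contrastive Bound Costs at Most One Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposed Estimation of Mutual Information (DEMI) replaces one InfoNCE bound by a sum of conditional bounds, one for each subview. Good subviews raise the estimate considerably. We ask how far bad subviews can lower it. With optimal critics and $K$ candidates per term, we show that DEMI can fall below InfoNCE, but never by more than one bit. This holds for every distribution, every number of subviews and every choice of negative samplers, and the constant is sharp as $K\to\infty$. With two terms and exact conditional negatives, the sharp constant is $1/e$ nats. The largest fraction of InfoNCE that a decomposition can lose is $(W(\log K)+o(1))/\log K$, where $W$ is Lambert's function. The proofs rest on a new identity: optimal InfoNCE equals a single-sample bound whose critic is clipped at a random level.

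## 1 Introduction

Many methods for learning without labels train a critic to recognize which of $K$ candidates $y$ belongs with a given view $x$. The resulting objective, InfoNCE (Oord et al., 2018), is a lower bound on the mutual information (MI) between the views, and it cannot exceed $\log K$.

Sordoni et al. (2021) raise this ceiling by revealing $x$ through $N$ subviews. Their estimator, DEMI, applies the chain rule to the MI and bounds each term contrastively, with negatives drawn conditionally on the earlier subviews. Its ceiling is $N\log K$, and it captures more MI than InfoNCE in their experiments.

A higher ceiling does not guarantee a higher value, because InfoNCE does not obey the chain rule. Subviews are chosen by heuristics such as cropping, and conditional negatives are harder to reject than marginal ones. Each split could therefore lose some information, and the losses could accumulate. *How much worse than InfoNCE can a decomposition be?*

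We show that losses occur, but that their total is at most $\log 2$ however long the decomposition is:
$$I_{\rm NCE}-\log 2\;\le\; I_{\rm DEMI}\;\le\; I(x;y).$$
The left inequality survives if negatives come from an arbitrary model. We also bound the relative loss, and we show that a loss is possible only if the subviews sometimes make the true $y$ less likely. One family of examples shows that our additive and relative bounds are asymptotically sharp.

## 2 Problem Setting

All spaces are standard Borel, so conditional laws and densities can be chosen jointly measurable. Logarithms are natural and $K\ge2$. We study population values with unrestricted critics.

### 2.1 InfoNCE Bound

For a positive $y_1\sim P$ and independent negatives $y_2,\dots,y_K\sim Q$, define
$$J_K(P,Q)=\sup_\psi\ \mathbb E\log\frac{e^{\psi(y_1)}}{\frac1K\sum_{k=1}^K e^{\psi(y_k)}}.$$
Let $r=dP/dQ$, with $r=\infty$ on the singular part of $P$, and let $S=\sum_{k=2}^K r(y_k)$. The optimal critic is $\log r$, approached by truncation where it is infinite. Hence
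$$J_K(P,Q)=\log K-\mathbb E\log\Big(1+\frac{S}{r(y_1)}\Big)=I(Z;Y),\tag{1}$$
where $Y$ is the tuple of candidates with the positive placed at a uniform position $Z$. Moreover, $0\le J_K\le\min\{\log K,\mathrm{KL}(P\|Q)\}$. These facts are standard (Ma & Collins, 2018; Poole et al., 2019; Ryu et al., 2025).

### 2.2 Decomposed Bounds

Let $x^1,\dots,x^N$ be subviews computed from $x$ and independent randomness, with $x^N=x$. Write $P_t=p(y\mid x^{1:t})$, so that $P_0=p(y)$ and $P_N=p(y\mid x)$. The optimal values of InfoNCE and DEMI are
$$I_{\rm NCE}(K)=\mathbb E J_K(P_N,P_0),\qquad I_{\rm DEMI}(K)=\sum_{t=1}^N\mathbb E J_K(P_t,P_{t-1}).$$

In practice $P_{t-1}$ is often replaced by a model $q_{t-1}=q(\cdot\mid x^{1:t-1})$. This gives
$$I^q_{\rm DEMI}(K)=\sum_{t=1}^N\mathbb E J_K(P_t,q_{t-1}).$$
Each term is the bound $I_{\rm VAR}$ of Sordoni et al. without its KL penalty. We make no assumption on $q$, so every lower bound on $I^q_{\rm DEMI}$ applies to $I_{\rm DEMI}$.

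One can also split the other view into tokens, $y=(y^1,\dots,y^N)$:
$$I_{\rm SEQ}(K)=\sum_{t=1}^N\mathbb E J_K\big(p(y^t\mid x,y^{1:t-1}),\ p(y^t\mid y^{1:t-1})\big).$$

## 3 InfoNCE as a Clipped Single-Sample Bound

The terms of DEMI are hard to combine because each has its own random denominator, whose law depends on the data. We replace all of them by two variables whose laws depend only on $K$. Let $\gamma$ and $\tau$ be exponential with rates $1$ and $K-1$, independent of each other and of the data. Set
$$R=\frac{\gamma}{\min(\gamma,\tau)},\qquad\text{so that}\qquad \Pr(R>z)=\frac{K-1}{K-1+z}\quad(z\ge1).\tag{2}$$
We write $\mathbb E_{Q,\gamma}$ for the average over $y\sim Q$ and $\gamma$, with $\tau$ held fixed.

**Proposition 1 (Randomly Clipped InfoNCE).** *Call $h(y,\gamma,\tau)$ feasible for $Q$ if $0\le h\le\gamma$ and $\mathbb E_{Q,\gamma}h\le1-e^{-\tau}$ for every $\tau$. Then*
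$$J_K(P,Q)=\max_{h\ \mathrm{feasible}}\ \mathbb E_{y\sim P,\gamma,\tau}\log\frac{h}{\min(\gamma,\tau)},\tag{3}$$
*and the following hold.*

1. *The maximum is attained by $h^*=\min(\gamma,\lambda(\tau)r(y))$, where $\lambda(\tau)\in(0,\infty]$ is the largest feasible multiplier and $\infty\cdot0=0$.*
2. *Call $H(y,\gamma,\tau)$ admissible for $Q$ if $0\le H\le R$, if $H=1$ whenever $\gamma\le\tau$, and if $\mathbb E_{Q,\gamma}H\le1$ for every $\tau$. Every admissible $H$ satisfies $\mathbb E_{y\sim P,\gamma,\tau}\log H\le J_K(P,Q)$.*

The proof is in Sec. A.2. Eq. 3 says that using $K$ candidates is equivalent to clipping a normalized score at the random level $R$. The usual ceiling reappears as $\mathbb E\log R=\log K$.

## 4 Contrastive Chain Rules

### 4.1 Additive Guarantee

We allow the undecomposed bound more candidates than each term of the decomposition, as is natural when the terms share a budget.

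**Proposition 2 (One-Bit Rule).** *For all $M\ge K$, all subviews and all samplers $q$,*
$$I_{\rm NCE}(M)\le I^q_{\rm DEMI}(K)+\log\Big(1+\frac MK\Big).$$
*In particular, $I_{\rm NCE}(K)\le I_{\rm DEMI}(K)+\log2$. The same bounds hold for $I_{\rm SEQ}$.*

The proof is in Sec. A.4. For $M=K$, the idea is to take the optimal score in Eq. 3, which lies in $[0,R]$, and raise it to at least $1$. Its mean under $p(y)$ is then at most $2$, which accounts for the bit. The ratio of any two scores in $[1,R]$ is again at most $R$. We choose intermediate scores so that successive ratios are admissible for successive terms of DEMI, and their logarithms telescope at no further cost.

### 4.2 Relative Guarantee

Proposition 2 says little when InfoNCE is itself small. The next result covers that case. Let $W=W(\log K)$ be the solution of $We^W=\log K$, so that $W\sim\log\log K$.

**Proposition 3 (Retained Fraction).** *Let*
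$$\theta_K=\int_0^1\frac{(K-1)(1-\theta)}{(K-1)(1-\theta)+K^\theta}\,d\theta .$$

1. *For all subviews and samplers, $I^q_{\rm DEMI}(K)\ge\theta_K I_{\rm NCE}(K)$. The same holds for $I_{\rm SEQ}$.*
2. *For every $K\ge2$, $\theta_K\ge1/4$.*
3. *As $K\to\infty$, $1-\theta_K=(W+o(1))/\log K$.*

See Sec. A.5 for the proof.

### 4.3 Misleading Subviews

With exact conditional negatives, the loss is controlled by the lowest pointwise MI seen along the decomposition.

**Proposition 4 (Source of the Loss).** *Let $r_t=dP_t/dP_0$, with $r_0=1$. Then*
$$I_{\rm NCE}(K)-I_{\rm DEMI}(K)\le\mathbb E\max_{0\le t<N}\log\frac1{r_t(y)}.$$

1. *If $r_t(y)\ge1$ almost surely for all $t<N$, then $I_{\rm DEMI}(K)\ge I_{\rm NCE}(K)$.*
2. *If $N=2$, the loss is at most $1/e$.*

The proof is in Sec. A.6. Property 1 applies when the intermediate subviews are discrete labels that can also be read from $y$. Property 2 covers the two-term estimator of Sordoni et al.

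## 5 Synthetic Worst Cases

Fix $\delta,\eta\in(0,1)$. On a circle of length one, let $A$ be a uniformly rotated arc of length $\eta$. Draw $y$ uniformly from $A$ with probability $\delta$, and uniformly from its complement otherwise. The view $x$ contains $A$, and it also contains $y$ if $y\in A$.

The first subview shows only $A$. Let $T$ be independent and uniform on $\{1,\dots,N-1\}$. Subview $x^{j+1}$ shows $A$, and it also shows $y$ if $y\in A$ and $T\le j$.

When $\delta<\eta$, the first subview counts as evidence against the points of $A$. So does every later step at which nothing is revealed. True MI recovers these negative contributions when $y$ appears. A contrastive term cannot, because it is capped at $\log K$.

**Proposition 5 (Sharpness).** *Over this family, the following hold.*

1. *For $M\ge K$, $\ \sup\,[I_{\rm NCE}(M)-I_{\rm DEMI}(K)]\ge\log(1+M/K)-\log(1+M^{-1/2})$.*
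2. *With $N=2$, $\ \sup\,[I_{\rm NCE}(K)-I_{\rm DEMI}(K)]\ge1/e-\log(1+K^{-1/2})$.*
3. *$\inf\, I_{\rm DEMI}(K)/I_{\rm NCE}(K)\le1-W/\log K+1/(K-1)$.*

*A variant with two tokens gives properties 1 and 3 for $I_{\rm SEQ}$.*

The proof is in Sec. A.7. By property 1, decomposition can strictly lower the bound for every $K\ge2$. The table combines our upper and lower bounds for $M=K$. Its last column evaluates them at the memory size of the ImageNet experiments of Sordoni et al.

| Worst-case loss of DEMI | As $K\to\infty$ | At $K=65536$ |
|---|---|---|
| In nats, any $N$ | $\log2-O(K^{-1/2})$ | 0.689 to 0.694 |
| In nats, $N=2$ | $1/e-O(K^{-1/2})$ | 0.363 to 0.368 |
| As a fraction of InfoNCE, any $N$ | $(W+o(1))/\log K$ | 16% to 18% |

## 6 Related Works

DEMI and its $N\log K$ ceiling are due to Sordoni et al. (2021). Rhodes et al. (2020) split density ratios in a similar spirit. Wu et al. (2021) show that certain hard-negative distributions lower a single contrastive bound. Ryu et al. (2025) identify optimal InfoNCE with a $K$-way Jensen–Shannon divergence. To our knowledge, no earlier work bounds DEMI from below in terms of InfoNCE for arbitrary subviews.

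The closest inequalities concern other divergences. Building on Jayram (2009), Foster et al. (2024) bound the squared Hellinger distance between two sequence laws by seven times the expected sum of the conditional squared distances. Daskalakis & Pan (2017) and Ding et al. (2021) prove subadditivity over the local marginals of a Bayesian network, with factor $1/\log2$ for the Jensen–Shannon divergence. Our bounds concern the $K$-sample objective itself. They have an asymptotically sharp additive constant, and a factor that tends to one at the optimal rate.

Several of our tools are borrowed. Clipped likelihood ratios go back to Huber (1965), and Song & Ermon (2020) use a fixed clip for MI estimation. Lemma 1 is an instance of the optimality condition for log-optimal portfolios (Bell & Cover, 1988; Larsson et al., 2025). Exponential races are a standard device in sampling and coding (Maddison, 2016; Li & El Gamal, 2018). Our contributions are the identity in Eq. 3, the chain rules and the matching examples.

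## 7 Conclusion

With the same number of candidates per term, a decomposition can gain up to $(N-1)\log K$ nats over InfoNCE and can lose at most one bit. These statements concern optimal critics and population values, so they do not address optimization error or downstream accuracy. Our constants are sharp as $K$ grows. Their exact values for a fixed small $K$ remain open.

## A Derivations

### A.1 Clipped Likelihood Ratios

**Lemma 1.** *Let $\mu,\nu$ be probability measures with $r=d\mu/d\nu\in[0,\infty]$. Let $0\le\ell\le u$ be functions with $0<u<\infty$ and $\mathbb E_\nu u<\infty$, and let $\beta>\mathbb E_\nu\ell$. Put*
$$\mathcal C=\{g:\ell\le g\le u,\ \mathbb E_\nu g\le\beta\},\qquad g_a=\min(u,\max(\ell,ar)).$$
*There is a largest $a\in(0,\infty]$ with $g_a\in\mathcal C$. For this $a$, every $g\in\mathcal C$ satisfies $\mathbb E_\mu[g/g_a]\le1$.*

*Proof.* By dominated convergence, $a\mapsto\mathbb E_\nu g_a$ is continuous on $(0,\infty]$ and tends to $\mathbb E_\nu\ell<\beta$ as $a\to0$. It is also nondecreasing. So the largest $a$ exists, and $\mathbb E_\nu g_a=\beta$ if $a<\infty$.

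Since $r>0$ holds $\mu$-almost surely, so does $g_a>0$. If $a=\infty$, then $g_a=u\ge g$ holds $\mu$-almost surely and the claim follows.

Suppose $a<\infty$. On $\{r=\infty\}$ we have $g_a=u\ge g$. On $\{r<\infty\}$,
$$\Big(\frac r{g_a}-\frac1a\Big)(g-g_a)\le0,$$
where $r/g_a$ is read as $0$ if $r=0$. Indeed, the first factor is positive only when $g_a=u$, and negative only when $g_a=\ell$. Integrating gives
$$\mathbb E_\mu[g/g_a-1]\le\mathbb E_\nu\Big[\frac r{g_a}(g-g_a)\Big]\le\frac{\mathbb E_\nu g-\beta}{a}\le0.\qquad\square$$

### A.2 Proof of Proposition 1

Fix $\tau$. Apply Lemma 1 to functions of $(y,\gamma)$, with
$$\mu=P\otimes\mathrm{Exp}(1),\quad \nu=Q\otimes\mathrm{Exp}(1),\quad \ell=0,\quad u=\gamma,\quad \beta=1-e^{-\tau}.$$
It produces $h^*$. By Jensen's inequality, $\mathbb E_{P,\gamma}\log(h/h^*)\le0$ for every feasible $h$. So $h^*$ is a maximizer, and it remains to compute its value.

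We have $\mathbb E_\gamma\min(\gamma,z)=1-e^{-z}$. Thus, for $0<s<\infty$, the event $\lambda(\tau)\ge s$ is the event $\mathbb E_Qe^{-sr}\ge e^{-\tau}$. Since $\tau$ has rate $K-1$,
$$\Pr(\lambda(\tau)\ge s)=\big(\mathbb E_Qe^{-sr}\big)^{K-1}=\mathbb Ee^{-sS}.$$
Therefore $\lambda(\tau)$ has the law of $\xi/S$, where $\xi$ is an independent exponential of rate $1$ and $\xi/0=\infty$.

Given $y\sim P$ and $S$, the variable $\min(\gamma,\xi r(y)/S)$ is exponential with rate $1+S/r(y)$. The variable $\min(\gamma,\tau)$ is exponential with rate $K$. An exponential of rate $c$ has mean logarithm $\mathbb E\log\gamma-\log c$. Hence
$$\mathbb E\log\frac{h^*}{\min(\gamma,\tau)}=\log K-\mathbb E\log\Big(1+\frac S{r(y)}\Big)=J_K(P,Q)$$
by Eq. 1. This proves Eq. 3 and property 1.

For property 2, put $h=H\min(\gamma,\tau)$. Then $0\le h\le\gamma$. Because $H=1$ on $\{\gamma\le\tau\}$, we have $h=\min(\gamma,\tau)+\tau(H-1)$. So $\mathbb E_{Q,\gamma}h\le1-e^{-\tau}$, and Eq. 3 applies. $\square$

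### A.3 Telescoping

**Lemma 2.** *Let $b(\gamma,\tau)$ satisfy $1/R\le b\le1$, and let $\beta$ be a constant with $\mathbb E_\gamma b<\beta$ for every $\tau$. Let $\mathcal G$ be the set of functions $G(y,\gamma,\tau)$ such that*
$$b\le G\le bR,\qquad \mathbb E_{P_0,\gamma}G\le\beta\quad\text{for every }\tau .$$
*If $(G_x)$ is a measurable family in $\mathcal G$, then for $(x,y)\sim p$,*
$$\mathbb E\log G_x(y,\gamma,\tau)\le\log\beta+I^q_{\rm DEMI}(K).$$
*The same holds for $I_{\rm SEQ}$.*

*Proof.* Any function between $b$ and $bR$ has $|\log G|\le\log R$, so all logarithms below are integrable. The ratio of two such functions is at most $R$. It equals $1$ when $\gamma\le\tau$, because then $R=1$.

For $0\le t<N$, and for each value of $x^{1:t}$ and $\tau$, apply Lemma 1 with
$$\mu=q_t\otimes\mathrm{Exp}(1),\quad \nu=P_0\otimes\mathrm{Exp}(1),\quad \ell=b,\quad u=bR.$$
This gives $G_t\in\mathcal G$, depending only on $x^{1:t}$, with
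$$\mathbb E_{q_t,\gamma}[G/G_t]\le1\qquad\text{for all }G\in\mathcal G\text{ and all }\tau .$$
The construction is explicit in $dq_t/dP_0$, hence measurable. Set $G_N=G_x$.

For each value of $x^{1:t}$, we have $G_t\in\mathcal G$, so $G_t/G_{t-1}$ is admissible for $q_{t-1}$. Given $x^{1:t}$, the law of $y$ is $P_t$. Proposition 1 therefore gives
$$\mathbb E\log G_t-\mathbb E\log G_{t-1}\le\mathbb EJ_K(P_t,q_{t-1}).$$
Sum over $t$. The function $G_0\in\mathcal G$ does not depend on the subviews and $y\sim P_0$, so $\mathbb E\log G_0\le\log\beta$ by Jensen's inequality.

For $I_{\rm SEQ}$, hold $(x,\gamma,\tau)$ fixed and define instead
$$G_N=G_x,\qquad G_{t-1}=\int G_t\ p(dy^t\mid y^{1:t-1}).$$
All these functions lie between $b$ and $bR$. As a function of $(y^t,\gamma,\tau)$, the ratio $G_t/G_{t-1}$ is admissible for $p(y^t\mid y^{1:t-1})$. Finally, $\mathbb E_\gamma G_0=\mathbb E_{P_0,\gamma}G_x\le\beta$. The same summation completes the proof. $\square$

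### A.4 Proof of Proposition 2

Let $c=(K-1)/(M-1)$, so that $c\le K/M$. The variable $\sigma=c\tau$ is exponential with rate $M-1$. Let $h_x(y,\gamma,\sigma)$ be the maximizer in Proposition 1 for $J_M(p(\cdot\mid x),P_0)$, and set
$$G_x=\max\Big(1,\ \frac{h_x}{\min(\gamma,\tau)}\Big).$$
Since $h_x\le\gamma$, we have $1\le G_x\le R$. Also $G_x\le1+h_x/\tau$: this is immediate if $\gamma>\tau$, and otherwise $G_x=1$. Hence
$$\mathbb E_{P_0,\gamma}G_x\le1+\frac{1-e^{-\sigma}}\tau\le1+\frac KM .$$
So Lemma 2 applies with $b=1$ and $\beta=1+K/M$.

The variables $\min(\gamma,\sigma)$ and $\min(\gamma,\tau)$ have rates $M$ and $K$. Therefore
$$\mathbb E\log G_x\ge\mathbb E\log\frac{h_x}{\min(\gamma,\sigma)}+\mathbb E\log\frac{\min(\gamma,\sigma)}{\min(\gamma,\tau)}=I_{\rm NCE}(M)-\log\frac MK .$$
The result follows because $\log(M/K)+\log(1+K/M)=\log(1+M/K)$. $\square$

### A.5 Proof of Proposition 3

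For 1, fix $x$ and take $r$ and $S$ from Eq. 1 for the pair $(p(\cdot\mid x),P_0)$. Define
$$g_x(y)=\mathbb E_S\frac{Kr(y)}{r(y)+S},$$
with value $0$ where $r=0$ and value $K$ where $r=\infty$. Then $0\le g_x\le K$. Exchangeability of $K$ draws from $P_0$ gives $\mathbb E_{P_0}g_x\le1$. Jensen's inequality gives $\mathbb E\log g_x(y)\ge I_{\rm NCE}(K)$.

The map $\theta\mapsto K^\theta/(1-\theta)$ increases from $1$ to $\infty$ on $[0,1)$. Let $\Theta$ be the point where it equals $R$, and set
$$b=1-\Theta,\qquad G_x=\max(1-\Theta,\ g_x^\Theta),$$
with $0^0=1$. Then $bR=K^\Theta\ge1$ and $b\le G_x\le bR$. By concavity, $G_x\le1-\Theta+\Theta g_x$, so $\mathbb E_{P_0,\gamma}G_x\le1$. Also $\mathbb E_\gamma b<1$ for every $\tau$.

Apply Lemma 2 with $\beta=1$. Since $\Theta$ is independent of $(x,y)$,
$$I^q_{\rm DEMI}(K)\ge\mathbb E[\Theta\log g_x(y)]\ge\mathbb E\Theta\cdot I_{\rm NCE}(K),$$
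and likewise for $I_{\rm SEQ}$. By Eq. 2,
$$\mathbb E\Theta=\int_0^1\Pr\Big(R>\frac{K^\theta}{1-\theta}\Big)d\theta=\theta_K .$$

For 2, note that $K^\theta/(K-1)$ decreases in $K$, so it is at most $2^\theta\le1+\theta$. The integrand defining $\theta_K$ is therefore at least $(1-\theta)/2$.

For 3, substitute $(1-\theta)\log K=W+v$ and put $z(v)=(1-1/K)(1+v/W)e^v$. Using $We^W=\log K$, we obtain
$$(1-\theta_K)\log K=W+\int_0^{\log K-W}\frac{dv}{1+z(v)}-\int_{-W}^0\frac{z(v)\,dv}{1+z(v)} .$$
Both integrands are at most $2e^{-|v|}$. As $K\to\infty$, both $W$ and $\log K-W$ diverge, and $z(v)\to e^v$. By dominated convergence, both integrals tend to $\log2$. $\square$

### A.6 Proof of Proposition 4

Add a dummy point $\bot$ to the space of $y$. For a measure $\nu$ of mass $|\nu|\le1$, write $J(P,\nu)$ for $J_K(P,\bar\nu)$, where $\bar\nu$ puts the missing mass on $\bot$. We use two facts.

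**(a)** *If $0\le f\le1$, then $J(P,\nu)\le J(P,f\nu)\le J(P,\nu)+\mathbb E_P\log(1/f)$.*

In Eq. 3 we may take $h(\bot)=0$. A function feasible for $\nu$ is then feasible for $f\nu$. Conversely, if $h$ is feasible for $f\nu$, then $fh$ is feasible for $\nu$. These observations give the two inequalities.

**(b)** *Let $y$ have law $P$, and conditional law $P_V$ given a random variable $V$. If $\nu\le P$, then*
$$\mathbb EJ(P_V,\nu)\le J(P,\nu)+\mathbb EJ(P_V,P).$$

Form $Y$ by placing $y$ at a uniform position $Z$ among $K-1$ independent draws from $\bar\nu$. Form $\tilde Y$ by replacing each $\bot$ in $Y$, if any, with an independent draw from $(P-\nu)/(1-|\nu|)$. The positive is unchanged, and the negatives now have law $P$. In particular, $I(Z;\tilde Y)=0$. By Eq. 1 and the independence of $Z$ and $V$,
$$\mathbb EJ(P_V,\nu)-J(P,\nu)=I(Z;V\mid Y),\qquad \mathbb EJ(P_V,P)=I(Z;V\mid\tilde Y).$$
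Since $\tilde Y$ is generated from $Y$ with independent noise,
$$I(Z;V\mid Y)=I(Z;V\mid Y,\tilde Y)\le I(Z,Y;V\mid\tilde Y)=I(Z;V\mid\tilde Y).$$
The last equality holds because $(Z,\tilde Y)$ determines $y$, and $V$ is independent of $(Z,Y,\tilde Y)$ given $y$. This proves (b).

Now let $\rho_t=\min_{0\le s\le t}r_s$ and $\nu_t=\rho_tP_0$. Then $\nu_t\le P_t$ and $\nu_t\le\nu_{t-1}$, and $\rho_t(y)>0$ almost surely. Fact (b), applied conditionally on $x^{1:t-1}$, and fact (a) give
$$\mathbb EJ(P_t,\nu_{t-1})\le\mathbb EJ(P_{t-1},\nu_{t-1})+\mathbb EJ(P_t,P_{t-1}),$$
$$\mathbb EJ(P_t,\nu_t)\le\mathbb EJ(P_t,\nu_{t-1})+\mathbb E\log\frac{\rho_{t-1}(y)}{\rho_t(y)} .$$
Sum the first inequality over $1\le t\le N$ and the second over $1\le t<N$. We have $J(P_0,\nu_0)=0$, and $J(P_N,P_0)\le J(P_N,\nu_{N-1})$ by (a). Hence
$$I_{\rm NCE}(K)\le I_{\rm DEMI}(K)+\mathbb E\log\frac1{\rho_{N-1}(y)} .$$
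Property 1 is immediate. For $N=2$, the last term is $\mathbb E\int_{\{r_1<1\}}r_1\log(1/r_1)\,dP_0\le1/e$. $\square$

### A.7 Proof of Proposition 5

Write $\mathrm{kl}$ for binary relative entropy and $\mathsf H$ for binary entropy. By rotation invariance, $P_0$ is uniform.

**The undecomposed bound.** If $x$ contains $y$, the posterior is a point mass and $J_M=\log M$. Otherwise the posterior is uniform off $A$. In that case Eq. 1 gives $J_M=\log M-\mathbb E\log(1+B)$ with $B\sim\mathrm{Bin}(M-1,1-\eta)$. By Jensen's inequality,
$$I_{\rm NCE}(M)\ge\delta\log M-(1-\delta)\log(1-\eta+\eta/M).\tag{4}$$

**The decomposed bound.** The first term is at most $\mathrm{kl}(\delta,\eta)$. A step that reveals $y$ contributes $\log K$, and such a step occurs with total probability $\delta$. Steps after it contribute zero.

For the remaining steps, let
$$d=\frac\delta{N-1},\qquad a_j=\delta-jd,\qquad p_j=1-\delta+a_j.$$
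With probability $p_j$, the point $y$ is still hidden in $x^{j+1}$. The posterior probability of $A$ is then $a_j/p_j$, and the posterior is uniform on $A$ and on its complement. Using $J_K\le\mathrm{KL}$,
$$I_{\rm DEMI}(K)\le\mathrm{kl}(\delta,\eta)+\delta\log K+e_N,\qquad e_N=\sum_{j=1}^{N-1}p_j\,\mathrm{kl}\Big(\frac{a_j}{p_j},\frac{a_{j-1}}{p_{j-1}}\Big).\tag{5}$$
Since $\mathrm{kl}(s,t)\le(s-t)^2/(t(1-t))$, the $j$th summand is at most
$$\frac{(1-\delta)d^2}{p_ja_{j-1}}\le\frac d{N-j}.$$
Thus $e_N\le(1+\log N)/(N-1)\to0$. For $N=2$, we have exactly $e_2=-(1-\delta)\log(1-\delta)$.

**Properties 1 and 2.** Choose $\eta=1/(1+M^{-1/2})$, so that $(1-\eta)/(1-\eta+\eta/M)=\eta$. Subtracting Eq. 5 from Eq. 4 gives
$$I_{\rm NCE}(M)-I_{\rm DEMI}(K)\ge\mathsf H(\delta)+\delta\log\frac MK-\log(1+M^{-1/2})-e_N .$$
For 1, take $\delta=M/(M+K)$, which makes the first two terms sum to $\log(1+M/K)$, and let $N\to\infty$. For 2, take $M=K$, $N=2$ and $\delta=1/e$. Then $\mathsf H(\delta)-e_2=\delta\log(1/\delta)=1/e$.

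**Property 3.** Let $M=K$ and $\delta=\varepsilon\eta$, where $\varepsilon=e^{-W}=W/\log K$. Let $N\to\infty$ first, and then $\eta\to0$. The right side of Eq. 4 is $\eta(W+1-1/K)+O(\eta^2)$. The right side of Eq. 5 becomes
$$\eta\,(\varepsilon\log\varepsilon+1-\varepsilon+W)+O(\eta^2)=\eta(1-\varepsilon)(1+W)+O(\eta^2).$$
The infimum of the ratio is therefore at most
$$\frac{(1-\varepsilon)(1+W)}{1+W-1/K}\le1-\varepsilon+\frac1{K-1}.$$

**Two tokens.** Draw $(A,y^1)$ as $(A,y)$ was drawn above, and let $y^2$ be independent and uniform on $[0,1]$. Let $x=(A,v)$, where $v=y^2$ if $y^1\in A$ and $v$ is a fresh uniform variable otherwise.

Since $v$ is independent of $(A,y^1)$, the first term of $I_{\rm SEQ}$ is at most $\mathrm{kl}(\delta,\eta)$. The second term equals $\delta\log K$. So Eq. 5 holds for $I_{\rm SEQ}$ with $e_N$ replaced by $0$.

The law $p(y\mid x)$ has singular mass $\delta$ and is otherwise uniform on $A^c\times[0,1]$. Eq. 1 therefore gives Eq. 4 again, and properties 1 and 3 follow as before. $\square$
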